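# Splitting Infinitary Formulas without Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting theorem of Harrison and Lifschitz applies when a partition of the intensional atoms is infinitely separable on the positive dependency graph. In this note, the graph is replaced by a hypergraph, and separability by a strictly weaker condition, the absence of "knots". The resulting theorem allows any number of parts, and it allows some positive cycles that cross them. We show that a formula has no knots if and only if splitting is valid for all conjunctions of its prunings, which are obtained by deleting subformulas. A version of the condition relative to an interpretation is weaker still. If there are finitely many intensional atoms then the absence of knots amounts to separability on a new graph, and this fact is used to strengthen the first-order splitting theorem. With infinitely many intensional atoms, there is a formula for which no graph has that property.

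## 1 Introduction

Splitting, introduced by Lifschitz and Turner (1994), describes the stable models of a program in terms of the stable models of its parts. In its symmetric form the parts may refer to each other, as long as no cycle of positive dependencies passes through more than one of them (Oikarinen and Janhunen 2008; Janhunen et al. 2009). Ferraris et al. (2009) proved a theorem of this kind for first-order sentences. Harrison and Lifschitz (2016) proved one for infinitary formulas, where infinite walks have to be considered along with cycles.

The dependency graph used in these theorems can be too coarse. For instance, the formula

$$((s\to r)\to q)\to p \tag{1}$$

contributes an edge from $p$ to $s$. But when we test the minimality of a model by removing atoms from it, $s$ affects the value of (1) only if $p$, $q$ and $r$ are all false. An edge cannot record this condition.

Several refinements are known. Babb and Lee (2012) disregard occurrences inside subformulas that have no strictly positive intensional predicates. Fandinno and Lierler (2023) split first-order theories into finitely many parts, and disregard dependencies that cannot be active in a given context. Their theorem underlies the modular programs of Fandinno et al. (2026). For finite disjunctive programs, the theory of elementary loops (Gebser and Schaub 2005; Gebser et al. 2011) shows that some cycles are irrelevant to stability. Fandinno and Lifschitz (2023) studied the smaller graph in which (1) contributes only the edge from $p$ to $q$. They proved that it suffices for reducing stability to pointwise stability, and showed that it does not suffice for splitting.

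In this note, the dependency in (1) is represented by a *link* from the set $\{p,q,r\}$ to $s$. We prove that splitting can fail only within certain sets of atoms, called *knots*. This result strictly generalizes the theorem of Harrison and Lifschitz, even if strongly equivalent rewriting is allowed before that theorem is applied. The theorem of Fandinno and Lifschitz on pointwise stability is also a special case.

We then prove a converse. Among the sufficient conditions for splitting that are inherited by conjunctions of prunings, as infinite separability is, the absence of knots is the weakest. Finally, we show that this condition can be expressed by a graph when there are finitely many intensional atoms, but not in general.

## 2 Review: Infinitary Formulas and $\mathcal A$-stable Models

The definitions in this section are due to Truszczynski (2012) and to Harrison and Lifschitz (2016).

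*Formulas* are built from atoms by forming implications $G\to H$, conjunctions $\mathcal H^\land$ and disjunctions $\mathcal H^\lor$, where $\mathcal H$ is a possibly infinite set of formulas. Atoms have *rank* 0. The rank of any other formula is the least nonnegative integer exceeding the ranks of its immediate subformulas. Accordingly, $\mathcal H$ must be *bounded*: the ranks of its members must have a finite upper bound. We write $\top$ for $\emptyset^\land$, $\bot$ for $\emptyset^\lor$, and $\neg F$ for $F\to\bot$. An *interpretation* is a set of atoms, and satisfaction is classical.

The *reduct* $F^I$ is formed as follows. An atom or an implication that is not satisfied by $I$ turns into $\bot$. Other atoms are unchanged, other implications $G\to H$ turn into $G^I\to H^I$, and conjunctions and disjunctions are reduced term by term. If $I\models F$ then $I\models F^I$; otherwise $F^I$ is unsatisfiable (Harrison and Lifschitz 2016, Lemmas 1 and 2).

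Let $\mathcal A$ be a set of atoms, called *intensional*. A model $I$ of $F$ is *$\mathcal A$-stable* if there is no non-empty $X\subseteq I\cap\mathcal A$ such that $I\setminus X\models F^I$. It is clear that an $\mathcal A$-stable model is $\mathcal B$-stable for all $\mathcal B\subseteq\mathcal A$.

## 3 Review: Infinitary Splitting

The sets $\mathrm P(F)$, $\mathrm{Pnn}(F)$ and $\mathrm{Nnn}(F)$ of *strictly positive*, *positive nonnegated* and *negative nonnegated* atoms are given by the following recursion.

- For an atom $p$, $\mathrm P(p)=\mathrm{Pnn}(p)=\{p\}$ and $\mathrm{Nnn}(p)=\emptyset$.
- For $\mathcal H^\land$ and $\mathcal H^\lor$, each set is the union of the corresponding sets for the members of $\mathcal H$.
- $\mathrm P(G\to H)=\mathrm P(H)$. If $H$ is $\bot$ then the other two sets are empty. Otherwise $\mathrm{Pnn}(G\to H)=\mathrm{Nnn}(G)\cup\mathrm{Pnn}(H)$ and $\mathrm{Nnn}(G\to H)=\mathrm{Pnn}(G)\cup\mathrm{Nnn}(H)$.

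The *rules* of $G\to H$ are this implication and the rules of $H$. The rules of a conjunction or disjunction are those of its members, and an atom has none. The *dependency graph* $\mathrm{DG}_{\mathcal A}[F]$ has the vertex set $\mathcal A$. It has an edge from $p$ to $q$ if $p\in\mathrm P(H)$ and $q\in\mathrm{Pnn}(G)$ for some rule $G\to H$ of $F$. Using $\mathrm P(G)$ in place of $\mathrm{Pnn}(G)$ gives the graph of Fandinno and Lifschitz (2023), which we denote by $\mathrm{SP}_{\mathcal A}[F]$.

Throughout the note, $(\mathcal A_k)$ is a *partition* of $\mathcal A$: a family of pairwise disjoint sets, called *blocks*, whose union is $\mathcal A$. The index $k$ ranges over a non-empty set of any cardinality. A set is *local* if it is a non-empty subset of a block.

The partition is *separable* on a graph if every strongly connected component is local. It is *infinitely separable* if every infinite walk remains in one block from some point on. The second property implies the first, and on finite graphs they are equivalent.

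We say that $F$ *splits at $I$* if

> $I$ is an $\mathcal A$-stable model of $F$ iff $I$ is an $\mathcal A_k$-stable model of $F$ for every $k$,

and that $F$ *splits* if it splits at every $I$.

Harrison and Lifschitz (2016) consider partitions with two blocks that are infinitely separable on $\mathrm{DG}_{\mathcal A}[F]$. Their splitting lemma asserts that $F$ then splits. Their splitting theorem assumes in addition that $F$ is $F_1\land F_2$, with $\mathrm P(F_1)\cap\mathcal A_2=\mathrm P(F_2)\cap\mathcal A_1=\emptyset$. It asserts that the $\mathcal A$-stable models of $F$ are exactly the $\mathcal A_1$-stable models of $F_1$ that are also $\mathcal A_2$-stable models of $F_2$.

## 4 Links and Knots

We will work with pairs $(T,Q)$ of sets of atoms, where $T$ is called the *tail* and the elements of $Q$ are the *targets*. The pair $(T,\{q\})$ will be written as $(T,q)$. The sets of pairs $\mathrm{Pos}(F)$ and $\mathrm{Neg}(F)$ are defined by recursion.

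- $\mathrm{Pos}(p)=\{(\emptyset,p)\}$ and $\mathrm{Neg}(p)=\emptyset$.
- For $\mathcal H^\land$ and $\mathcal H^\lor$, each set is the union of the corresponding sets for the members of $\mathcal H$.
- $\mathrm{Pos}(G\to H)=\mathrm{Pos}(H)\cup\{(T\cup\{p\},q) : p\in\mathrm P(H),\ (T,q)\in\mathrm{Neg}(G)\}$.
- $\mathrm{Neg}(G\to H)=\mathrm{Neg}(H)\cup\{(T\cup\{p\},q) : p\in\mathrm P(H),\ (T,q)\in\mathrm{Pos}(G)\}$.

The *links* of $F$ are the elements of $\mathrm{Neg}(F)$. They form a directed hypergraph, and their tails are non-empty. Negations contribute no pairs, because $\mathrm P(\bot)$ is empty.

Let $B\subseteq X$. A pair $(T,Q)$ *leads out of $B$ in $X$* if

$$T\subseteq B,\qquad Q\cap B=\emptyset,\qquad Q\cap X\neq\emptyset .$$

This relation is modeled on the outbound sets of Gebser et al. (2011).

A *knot* of $F$, with respect to the given partition, is a non-empty set $X\subseteq\mathcal A$ such that, for every local $B\subseteq X$, some link of $F$ leads out of $B$ in $X$. No pair leads out of $X$ in $X$, so a knot always meets at least two blocks.

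The absence of knots can be certified by an ordering, similar to the splitting sequences of Lifschitz and Turner (1994). A *level mapping* for $F$ is a function $\lambda$ from $\mathcal A$ to ordinals such that

- atoms of the same level belong to the same block, and
- for every link $(T,q)$ with $T\cup\{q\}\subseteq\mathcal A$, if all atoms in $T$ have the same level $\alpha$ then $\lambda(q)\le\alpha$.

A link whose tail meets two levels imposes no restriction.

**Proposition 1.** *A formula has no knots iff it has a level mapping.*

*Proof.* Let $\lambda$ be a level mapping, and let $X$ be a non-empty subset of $\mathcal A$. The atoms of the least level in $X$ form a local set, and no link leads out of this set in $X$. Hence $X$ is not a knot.

Conversely, assume that there are no knots. Define sets $B_\alpha$ by transfinite recursion. If $X_\alpha=\mathcal A\setminus\bigcup_{\beta<\alpha}B_\beta$ is non-empty, choose a local $B_\alpha\subseteq X_\alpha$ such that no link leads out of $B_\alpha$ in $X_\alpha$. These sets are non-empty and disjoint, so they eventually exhaust $\mathcal A$. Give the atoms in $B_\alpha$ level $\alpha$. If $(T,q)$ is a link with $T\subseteq B_\alpha$ and $q\in\mathcal A$, then $q\in B_\alpha$ or $q\notin X_\alpha$. In both cases the level of $q$ is at most $\alpha$. ∎

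*Example 1.* Consider the formula

$$(p\to q)\ \land\ (((s\to r)\to q)\to p)\ \land\ (q\to r)\ \land\ (r\to s) \tag{2}$$

with the blocks $\{p,q,r\}$ and $\{s\}$. Its dependency graph has the cycle $p,s,r,q,p$, so the partition is not separable. Its links are

$$(\{q\},p),\quad(\{p\},q),\quad(\{p,q,r\},s),\quad(\{r\},q),\quad(\{s\},r).$$

The assignment $\lambda(p)=\lambda(q)=0$, $\lambda(r)=1$, $\lambda(s)=2$ is a level mapping. Thus (2) has no knots.

## 5 Links Relative to an Interpretation

When an interpretation $I$ is given, links can be made more precise in two ways. As in the work of Fandinno and Lierler (2023), we can ignore the parts of a formula that are inactive. As in the theory of elementary loops, we can keep together the atoms of a disjunctive head, and also those of a conjunctive body.

A formula is *idle in $I$* if it is not satisfied by $I$, or if it is an implication whose antecedent is not satisfied by $I$. The set $\mathrm C(F)$ of *atomic conjuncts* of $F$ is $\{F\}$ if $F$ is an atom, $\bigcup_{G\in\mathcal H}\mathrm C(G)$ if $F$ is $\mathcal H^\land$, and empty otherwise.

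We now define a family $\mathrm{Hd}_I(F)$ of sets of atoms, called the *$I$-heads* of $F$, and sets of pairs $\mathrm{Pos}_I(F)$ and $\mathrm{Neg}_I(F)$. All three are empty if $F$ is idle in $I$. Otherwise they are as follows.

- If $F$ is an atom $p$ then $\mathrm{Hd}_I(F)=\{\{p\}\}$, $\mathrm{Pos}_I(F)=\{(\emptyset,p)\}$ and $\mathrm{Neg}_I(F)=\emptyset$.
- If $F$ is $\mathcal H^\land$ then $\mathrm{Hd}_I(F)$ and $\mathrm{Neg}_I(F)$ are the unions of the corresponding sets for the members of $\mathcal H$, and
$$\mathrm{Pos}_I(F)=\{(T,\,Q\cup\mathrm C(F)) : G\in\mathcal H,\ (T,Q)\in\mathrm{Pos}_I(G)\}.$$
- If $F$ is $\mathcal H^\lor$ then $\mathrm{Pos}_I(F)$ and $\mathrm{Neg}_I(F)$ are the unions of the corresponding sets for the members of $\mathcal H$. An $I$-head of $F$ is obtained by choosing one $I$-head of every member of $\mathcal H$ satisfied by $I$, and taking their union.
- If $F$ is $G\to H$ then $\mathrm{Hd}_I(F)=\mathrm{Hd}_I(H)$, and
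$$\begin{aligned}
\mathrm{Pos}_I(F)&=\mathrm{Pos}_I(H)\cup\{(T\cup S,Q) : S\in\mathrm{Hd}_I(H),\ (T,Q)\in\mathrm{Neg}_I(G)\},\\
\mathrm{Neg}_I(F)&=\mathrm{Neg}_I(H)\cup\{(T\cup S,Q) : S\in\mathrm{Hd}_I(H),\ (T,Q)\in\mathrm{Pos}_I(G)\}.
\end{aligned}$$

The *$I$-links* of $F$ are the elements of $\mathrm{Neg}_I(F)$. The *$I$-knots* of $F$ are defined like knots, with $I$-links in place of links.

For comparison we relativize the dependency graph as well. Define $\mathrm P_I$, $\mathrm{Pnn}_I$ and $\mathrm{Nnn}_I$ by the recursion of Section 3, except that their values on idle formulas are empty. Let $\mathrm{DG}^I_{\mathcal A}[F]$ be the subgraph of $\mathrm{DG}_{\mathcal A}[F]$ obtained by using $\mathrm P_I(H)$ and $\mathrm{Pnn}_I(G)$ in the definition of an edge. By induction on rank, every $I$-head of $F$ is a non-empty subset of $\mathrm P_I(F)$, and $\mathrm P_I(F)\subseteq I\cap\mathrm P(F)$.

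*Example 2.* Consider the infinite definite program

$$\bigwedge_{n\ge0}\big((q_n\land p_{n+1}\to p_n)\land(p_{n+1}\to q_n)\big), \tag{3}$$

with the atoms $p_n$ in one block and the atoms $q_n$ in the other. The walk $p_0,q_0,p_1,q_1,\dots$ shows that this partition is not infinitely separable. For any $I$, the $I$-links of (3) are among the pairs $(\{p_n\},\{q_n,p_{n+1}\})$ and $(\{q_n\},p_{n+1})$.

Assume that $X$ is an $I$-knot. If $q_n\in X$ then $p_{n+1}\in X$, because some $I$-link leads out of $\{q_n\}$. Hence the set $B$ of all atoms $p_n$ in $X$ is non-empty. An $I$-link leading out of $B$ in $X$ would give us an $n$ with $q_n\in X$ and $p_{n+1}\notin X$, which is impossible. So (3) has no $I$-knots, for any $I$.

## 6 Generalized Splitting Lemma

The following statement makes no assumptions about dependencies.

***Generalized Splitting Lemma.*** *Let $F$ be a formula, $(\mathcal A_k)$ a partition of $\mathcal A$, and $I$ an interpretation. Let $\mathcal K$ be the union of the $I$-knots of $F$. Then $I$ is an $\mathcal A$-stable model of $F$ iff it is an $\mathcal A_k$-stable model of $F$ for every $k$ and a $\mathcal K$-stable model of $F$. In particular, if $F$ has no $I$-knots then it splits at $I$, and if $F$ has no knots then it splits.*

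The next proposition relates knots to conditions on graphs.

**Proposition 2.**

1. *Every $I$-knot of $F$ is a knot of $F$.*
2. *If the partition is infinitely separable on $\mathrm{DG}_{\mathcal A}[F]$ then $F$ has no knots. If it is infinitely separable on $\mathrm{DG}^I_{\mathcal A}[F]$ then $F$ has no $I$-knots.*
3. *If $\mathrm{SP}_{\mathcal A}[F]$ has no infinite walks then $F$ has no knots, whatever the partition.*

By part 2, the lemma includes the splitting lemma of Harrison and Lifschitz. Part 3, applied to the partition into singletons, gives Theorem 2 of Fandinno and Lifschitz (2023): if their graph has no infinite walks then stability can be verified by removing one atom at a time. Neither of these earlier results applies to (2) or (3).

*Proof.* (1) We claim that if $(T,Q)\in\mathrm{Pos}_I(F)$ and $q\in Q$ then $(T',q)\in\mathrm{Pos}(F)$ for some $T'\subseteq T$, and similarly for $\mathrm{Neg}$. The proof is by induction on rank. For conjunctions, note that $(\emptyset,q)\in\mathrm{Pos}(F)$ whenever $q\in\mathrm C(F)$. For implications, note that every $I$-head of $H$ contains an element of $\mathrm P(H)$. The other cases are immediate.

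Now let an $I$-link $(T,Q)$ lead out of $B$ in $X$, and take $q\in Q\cap X$. The link $(T',q)$ given by the claim also leads out of $B$ in $X$.

(2) By induction on rank, the targets of the pairs in $\mathrm{Pos}(G)$ and $\mathrm{Neg}(G)$ belong to $\mathrm{Pnn}(G)$ and $\mathrm{Nnn}(G)$ respectively. The same holds with the subscript $I$, because $\mathrm C(G)\subseteq\mathrm{Pnn}_I(G)$ whenever $I\models G$.

Every link of $F$ has the form $(T\cup\{p\},q)$, where $p\in\mathrm P(H)$ and $(T,q)\in\mathrm{Pos}(G)$ for some rule $G\to H$ of $F$. Every $I$-link is obtained similarly from an $I$-head of $H$ and a pair in $\mathrm{Pos}_I(G)$. Consequently,

> ($*$) if $(T,Q)$ is a link of $F$, $T\subseteq\mathcal A$ and $q\in Q\cap\mathcal A$, then $\mathrm{DG}_{\mathcal A}[F]$ has an edge from an element of $T$ to $q$; the same is true of $I$-links and $\mathrm{DG}^I_{\mathcal A}[F]$.

Take a non-empty $X\subseteq\mathcal A$, and consider the subgraph induced on $X$ by the graph in question. For some vertex of this subgraph, the set $B$ of vertices reachable from it (including the vertex itself) is local. Otherwise we could concatenate paths into a walk that changes blocks infinitely often. By ($*$), no link (respectively, $I$-link) leads out of $B$ in $X$.

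(3) Every non-empty $X\subseteq\mathcal A$ contains an atom $p$ from which $\mathrm{SP}_{\mathcal A}[F]$ has no edge into $X$. Assume that a link leads out of $\{p\}$ in $X$. It has the form $(T\cup\{p\},q)$, where $T\subseteq\{p\}$, $q\in X$, $p\in\mathrm P(H)$ and $(T,q)\in\mathrm{Pos}(G)$ for a rule $G\to H$ of $F$. By induction on the rank of $G$, the set $T\cup\{q\}$ meets $\mathrm P(G)$ for every $(T,q)\in\mathrm{Pos}(G)$. This gives an edge from $p$ into $X$, a contradiction. ∎

## 7 Proof of the Generalized Splitting Lemma

Like the proofs of Ferraris et al. (2009) and of Harrison and Lifschitz (2016), the argument shrinks a set that witnesses instability to a local one.

Fix an interpretation $I$. A set $X$ of atoms *breaks* $F$ if $I\setminus X\not\models F^I$. The sets that do not break $F$ play the role of unfounded sets (Leone et al. 1997; Ferraris et al. 2006). A model $I$ of $F$ is $\mathcal A$-stable iff every non-empty subset of $I\cap\mathcal A$ breaks $F$. The following facts are immediate from Section 2.

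- If $I\not\models F$ then every set breaks $F$. If $F$ is idle and $I\models F$ then no set breaks $F$.
- A set breaks an atom $p\in I$ iff it contains $p$.
- A set breaks $\mathcal H^\land$ iff it breaks some member of $\mathcal H$. It breaks $\mathcal H^\lor$ iff it breaks all members.
- If $I\models G\to H$ then a set breaks $G\to H$ iff it breaks $H$ and does not break $G$.

**Lemma 1.** *If $I\models F$ and $B$ breaks $F$ then $B$ includes an $I$-head of $F$.*

*Proof.* By induction on rank. The assumptions imply that $F$ is not idle. The case of an atom is clear.

If $F$ is a conjunction then $B$ breaks one of its members, and $I$ satisfies that member, so the induction hypothesis applies to it. If $F$ is a disjunction then $B$ breaks all its members. For each member satisfied by $I$, choose an $I$-head included in $B$, and take the union. If $F$ is $G\to H$ then $I$ satisfies $G$, and hence $H$. Since $B$ breaks $H$, the induction hypothesis applies to $H$. ∎

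**Lemma 2.** *Let $B\subseteq X$.*

1. *If $X$ breaks $F$ and $B$ does not, then some pair in $\mathrm{Pos}_I(F)$ leads out of $B$ in $X$.*
2. *If $B$ breaks $F$ and $X$ does not, then some pair in $\mathrm{Neg}_I(F)$ leads out of $B$ in $X$.*

*Proof.* We prove the two parts together by induction on rank. In each part one set breaks $F$ and another does not, so $F$ is not idle.

*Case 1: $F$ is an atom $p$.* In part 1 we have $p\in X\setminus B$, and $(\emptyset,p)$ is the required pair. The assumption of part 2 contradicts $B\subseteq X$.

*Case 2: $F$ is $\mathcal H^\land$ or $\mathcal H^\lor$.* The assumption of either part implies the same assumption for some member of $\mathcal H$. The induction hypothesis for that member gives a pair $(T,Q)$ that leads out of $B$ in $X$. This pair is as required, except in part 1 for a conjunction. In that case $B$ is disjoint from $\mathrm C(F)$, since any set meeting $\mathrm C(F)$ breaks $F$. Hence $(T,Q\cup\mathrm C(F))$ leads out of $B$ in $X$.

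*Case 3: $F$ is $G\to H$.* Then $I$ satisfies both $G$ and $H$.

In part 1, $X$ breaks $H$ and does not break $G$. If $B$ does not break $H$, apply part 1 of the induction hypothesis to $H$. Otherwise $B$ breaks $G$ as well, because it does not break $F$. By part 2 for $G$, some $(T,Q)\in\mathrm{Neg}_I(G)$ leads out of $B$ in $X$. By Lemma 1, $B$ includes an $I$-head $S$ of $H$. Then $(T\cup S,Q)$ belongs to $\mathrm{Pos}_I(F)$ and leads out of $B$ in $X$.

In part 2, $B$ breaks $H$ and does not break $G$. If $X$ does not break $H$, apply part 2 of the induction hypothesis to $H$. Otherwise $X$ breaks $G$ as well. By part 1 for $G$, some $(T,Q)\in\mathrm{Pos}_I(G)$ leads out of $B$ in $X$. Again $B$ includes an $I$-head $S$ of $H$, and $(T\cup S,Q)\in\mathrm{Neg}_I(F)$ is the required pair. ∎

*Proof of the Generalized Splitting Lemma.* The implication from left to right holds because $\mathcal K$ and the blocks are subsets of $\mathcal A$.

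Assume that $I$ is a model of $F$ that is $\mathcal K$-stable and $\mathcal A_k$-stable for every $k$, and that a non-empty $X\subseteq I\cap\mathcal A$ does not break $F$. Every local $B\subseteq X$ breaks $F$. By part 2 of Lemma 2, some $I$-link leads out of $B$ in $X$. Thus $X$ is an $I$-knot, and $X\subseteq I\cap\mathcal K$. This contradicts the $\mathcal K$-stability of $I$.

If there are no $I$-knots then $\mathcal K$ is empty, and every model of $F$ is $\mathcal K$-stable. If there are no knots then, by Proposition 2, this is the case for every $I$. ∎

*Example 1 (continued).* Rewriting (2) cannot make the partition separable. Let $I=\mathcal A=\{p,q,r,s\}$. The reduct of (2) is (2) itself, and its models are $\emptyset$, $\{r,s\}$ and $I$. So the only subsets of $I$ that do not break (2) are $I$, $\{p,q\}$ and $\emptyset$.

Let $F'$ be any formula whose reduct with respect to $I$ is equivalent to that of (2). This includes all formulas strongly equivalent to (2) (Harrison et al. 2017). Let $B$ be the set of atoms reachable from $r$ in $\mathrm{DG}^I_{\mathcal A}[F']$. By ($*$), no $I$-link of $F'$ leads out of $B$ in $I$. Since $I$ does not break $F'$, Lemma 2 shows that $B$ does not break $F'$ either. Hence $B=I$. The same reasoning applies to $s$. Thus $r$ and $s$ are in the same strongly connected component of $\mathrm{DG}^I_{\mathcal A}[F']$, and therefore of $\mathrm{DG}_{\mathcal A}[F']$.

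## 8 Generalized Splitting Theorem

We now divide the formula along with the set of intensional atoms.

***Generalized Splitting Theorem.*** *Let $(\mathcal A_k)$ be a partition of $\mathcal A$, let $(F_k)$ be a bounded family of formulas with the same index set, and let $F$ be $\bigwedge_kF_k$. Let $I$ be an interpretation such that*

$$\text{no $I$-head of $F_j$ is a subset of $\mathcal A_k$}\qquad(j\ne k). \tag{4}$$

*Let $\mathcal K$ be the union of the $I$-knots of $F$. Then $I$ is an $\mathcal A$-stable model of $F$ iff*

- *(a) $I$ is an $\mathcal A_k$-stable model of $F_k$ for every $k$, and*
- *(b) $I$ is a $\mathcal K$-stable model of $F$.*

*If $F$ has no $I$-knots, and in particular if it has no knots, then (b) can be omitted.*

Assumption (4) holds for all $I$ if

$$\mathrm P(F_j)\cap\mathcal A_k=\emptyset\qquad(j\neq k). \tag{5}$$

In view of Proposition 2, the theorem of Harrison and Lifschitz is therefore a special case.

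*Examples 1 and 2 (continued).* The stable models of (2) are the $\{p,q,r\}$-stable models of the conjunction of its first three terms that are also $\{s\}$-stable models of $r\to s$. Program (3) can be divided similarly, into the rules for the atoms $p_n$ and the rules for the atoms $q_n$.

**Lemma 3.** *Under assumption (4), condition (a) holds iff $I$ is an $\mathcal A_k$-stable model of $F$ for every $k$.*

*Proof.* Each of the two conditions implies $I\models F$, so assume that this is the case. By Lemma 1 and (4), a subset of $\mathcal A_k$ cannot break $F_j$ when $j\ne k$. Hence it breaks $F$ iff it breaks $F_k$. ∎

*Proof of the Generalized Splitting Theorem.* Apply the generalized splitting lemma to $F$, and then Lemma 3. ∎

## 9 Optimality

A formula with a knot may still split, for instance because its facts make the knot harmless. Conditions based on dependency graphs do not exploit such circumstances, since they remain true when parts of the formula are deleted. We will show that no condition with this feature is weaker than the absence of knots.

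The *prunings* of a formula are defined recursively.

- The only pruning of an atom is the atom itself.
- The prunings of $\mathcal H^\land$ are the prunings of the members of $\mathcal H$, and the conjunctions of arbitrary sets of these. The prunings of $\mathcal H^\lor$ are defined in the same way, with disjunctions.
- The prunings of $G\to H$ are the formulas $H'$ and $G'\to H'$, where $G'$ and $H'$ are prunings of $G$ and $H$.

Pruning does not increase rank, so every set of prunings of $F$ has a conjunction.

***Optimality Theorem.*** *Let $(\mathcal A_k)$ be a partition of $\mathcal A$.*

1. *A formula $F$ has no knots iff every conjunction of prunings of $F$ splits.*
2. *Let $(F_k)$ be a bounded family satisfying (5). Then $\bigwedge_kF_k$ has no knots iff the following holds whenever each $F'_k$ is a conjunction of prunings of $F_k$: the $\mathcal A$-stable models of $\bigwedge_kF'_k$ are exactly the interpretations that are $\mathcal A_k$-stable models of $F'_k$ for every $k$.*

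Consider any condition that guarantees splitting and is inherited from a formula by the conjunctions of its prunings. By part 1, it implies the absence of knots. Infinite separability on the dependency graph is such a condition, because pruning creates no edges.

The proof uses *chains*, that is, formulas

$$(\cdots((q\to p_1)\to p_2)\cdots)\to p_n\qquad(n\ge0). \tag{6}$$

**Lemma 4.**

1. *If $F'$ is a pruning of $F$ then $\mathrm P(F')\subseteq\mathrm P(F)$, $\mathrm{Pos}(F')\subseteq\mathrm{Pos}(F)$ and $\mathrm{Neg}(F')\subseteq\mathrm{Neg}(F)$.*
2. *Every atom in $\mathrm P(F)$ is a pruning of $F$.*
3. *For every $(T,q)$ in $\mathrm{Pos}(F)$ (respectively, $\mathrm{Neg}(F)$), some chain (6) with $\{p_1,\dots,p_n\}=T$ and with $n$ even (respectively, odd) is a pruning of $F$.*

*Proof.* Each part is proved by induction on rank. Part 1 holds because the clauses defining the three sets are monotone. Also, the sets for a conjunction, disjunction or implication include those for its members or its consequent. Part 2 holds because a pruning of a member or of the consequent is a pruning of the whole formula.

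This last fact also covers the induction step in part 3, except for a pair $(T\cup\{p\},q)$ that $G\to H$ obtains from $p\in\mathrm P(H)$ and a pair $(T,q)$ for $G$. Let $G'$ be the chain for $(T,q)$ given by the induction hypothesis. By part 2, $G'\to p$ is a pruning of $G\to H$, and its length has the required parity. ∎

*Proof of the Optimality Theorem.* By part 1 of Lemma 4, passing to conjunctions of prunings adds no links and preserves (5). So the implications from left to right follow from the generalized splitting lemma and theorem.

For the converse in part 1, let $X$ be a knot of $F$, and take $I=X$. For every link $(T,q)$ of $F$ with $T\cup\{q\}\subseteq X$, choose a chain as in Lemma 4. Let $F'$ be the conjunction of these chains. All their subformulas are satisfied by $I$, so $I\models F'$ and the reduct of $F'$ is $F'$.

If $p_1,\dots,p_n$ are false and $n$ is odd, then (6) has the same truth value as $\neg q$. It follows that a set $Y$ with $T\subseteq Y\subseteq X$ breaks the chain chosen for $(T,q)$ iff $q\notin Y$. In particular $X$ breaks none of the chains, so $I$ is not an $\mathcal A$-stable model of $F'$.

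On the other hand, let $B$ be a local subset of $I$. Since $X$ is a knot, some link $(T,q)$ has $T\subseteq B$ and $q\in X\setminus B$, and $B$ breaks its chain. So $I$ is an $\mathcal A_k$-stable model of $F'$ for every $k$, and $F'$ does not split.

For part 2, let $X$ be a knot of $\bigwedge_kF_k$, and again take $I=X$. Form $F'_k$ as above from the links of $F_k$. Every link of $\bigwedge_kF_k$ is a link of some $F_k$. So the same argument shows that $I$ is an $\mathcal A_k$-stable model of $\bigwedge_jF'_j$ for every $k$, but is not $\mathcal A$-stable. By Lemma 3, $I$ is an $\mathcal A_k$-stable model of $F'_k$ for every $k$. ∎

For disjunctive programs, the relative condition has a converse too. By a *disjunctive rule* we mean a formula

$$(Q\cup N)^\land\to T^\lor, \tag{7}$$

where $Q$ and $T$ are sets of atoms and $N$ is a bounded set of negations. The links of (7) are the pairs $(\{p\},q)$ with $p\in T$ and $q\in Q$. These are ordinary edges, so for such rules the improvement comes from $I$-links. If $I$ satisfies (7) and its antecedent, and $Q$ is non-empty, then the only $I$-link of (7) is $(T\cap I,Q)$. In all other cases there are none.

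**Proposition 3.** *Let $\Pi$ be a bounded set of disjunctive rules, and let $I$ be a model of $\Pi^\land$. Then $\Pi^\land$ has no $I$-knots iff the conjunction of every subset of $\Pi\cup I$ splits at $I$.*

*Proof.* The $I$-links of such a conjunction are $I$-links of $\Pi^\land$. This gives the implication from left to right.

Conversely, let $X$ be an $I$-knot. For every $p\in X$ some $I$-link has the tail $\{p\}$, so $X\subseteq I$. Let $F'$ be the conjunction of the atoms in $I\setminus X$ and the rules in $\Pi$ that $X$ does not break. Then $I$ is a model of $F'$ that is not $\mathcal A$-stable.

It remains to show that every local $B\subseteq I$ breaks $F'$. If $B\not\subseteq X$ then $B$ breaks an atom in $I\setminus X$. Otherwise the $I$-link $(T\cap I,Q)$ of some rule (7) in $\Pi$ leads out of $B$ in $X$. A set breaks this rule iff it includes $T\cap I$ and is disjoint from $Q$. Hence $X$ does not break the rule, so the rule is a term of $F'$, and $B$ breaks it. ∎

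For finite programs, Proposition 3 is close to the results of Gebser et al. (2011) on elementary loops and minimal unfounded sets, and we claim no advance over their analysis in that case. The role of $I$-links is to extend it to infinite programs and to arbitrary nesting of connectives.

## 10 Graphs and Hypergraphs

Is there a graph on which infinite separability is equivalent to the absence of knots? The answer depends on whether $\mathcal A$ is finite.

For finite $\mathcal A$, the *essential dependency graph* $\mathrm{EG}_{\mathcal A}[F]$ is the least graph on $\mathcal A$ with the following property:

> if $p,q\in\mathcal A$, $(T,q)$ is a link of $F$, and $T$ is included in the strongly connected component of $p$, then there is an edge from $p$ to $q$.

Components can only grow when edges are added. Hence this graph exists, and it is obtained by starting with no edges and repeatedly adding the required ones. A similar iteration, applied to the bodies of nondisjunctive rules, produces the elementary subgraphs of Gebser et al. (2011).

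*Example 1 (continued).* The first round adds the edges $(q,p)$, $(p,q)$, $(r,q)$ and $(s,r)$, and the second adds only loops. The components are $\{p,q\}$, $\{r\}$ and $\{s\}$. The link $(\{p,q,r\},s)$ never contributes an edge.

***Theorem on Graphs.***

1. *If $\mathcal A$ is finite then $F$ has no knots iff the partition is separable on $\mathrm{EG}_{\mathcal A}[F]$. If $F$ is finite as well then this graph can be computed in polynomial time.*
2. *There is a countable conjunction $F$ of finite formulas, with the set of atoms $\mathcal A$, such that no graph on $\mathcal A$ has the following property: a partition of $\mathcal A$ into two blocks is infinitely separable on the graph iff $F$ has no knots with respect to that partition.*

*Proof.* (1) Assume that the partition is separable, and let $X$ be a non-empty subset of $\mathcal A$. Among the components that meet $X$, choose a component $D$ from which none of the others is reachable. The set $D\cap X$ is local. A link $(T,q)$ with $T\subseteq D\cap X$ and $q\in X$ gives an edge from $D$ to $q$, so that $q\in D$. Thus $X$ is not a knot.

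Assume now that there are no knots, and let $\lambda$ be a level mapping. Consider the graph that has an edge from $p$ to $q$ whenever $\lambda(q)\le\lambda(p)$. Its components are the levels, so it has the property in the definition of $\mathrm{EG}_{\mathcal A}[F]$. It therefore includes $\mathrm{EG}_{\mathcal A}[F]$. Hence every component of $\mathrm{EG}_{\mathcal A}[F]$ lies within one level, and is local.

The construction of the graph adds edges in at most $|\mathcal A|^2$ rounds. In each round we need, for every component $D$, the targets of the links whose tails are included in $D$. They can be found without listing the links, in one pass through $F$. Use the recursion for $\mathrm{Pnn}$ and $\mathrm{Nnn}$, but keep the contribution of the antecedent of $G\to H$ only if $\mathrm P(H)$ meets $D$. The resulting value of $\mathrm{Nnn}(F)$ is the required set.

(2) The atoms are $p_w$ and $q_w$, for all finite binary words $w$. Let $F$ be the conjunction of all formulas

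$$((q_w\to p_{w1})\to p_{w0})\to p_w,\qquad p_{w1}\to p_w,\qquad p_{w0}\to q_w .$$

Its links are

$$(\{p_w\},p_{w0}),\qquad(\{p_w\},p_{w1}),\qquad(\{p_w,p_{w0},p_{w1}\},q_w),\qquad(\{q_w\},p_{w0}).$$

For a set $S$ of words, let $\pi_S$ be the partition consisting of $Q_S=\{q_w:w\in S\}$ and its complement. We order words by the prefix relation, and count every word as an extension of itself.

*Claim 1: if $S$ is the set of all words then $\mathcal A$ is a knot with respect to $\pi_S$.* If a local set contains $q_w$ then the fourth link leads out of it. If it contains $p_w$ then one of the first three does.

*Claim 2: if the words in $S$ are pairwise comparable, or pairwise incomparable, then there are no knots with respect to $\pi_S$.* Assume that $X$ is a knot. If $q_w\in X$ then $p_{w0}\in X$, because a link leads out of $\{q_w\}$. So $X$ contains an atom of the form $p_v$.

For any $p_v\in X$, let $B_v$ be the set of atoms in $X\setminus Q_S$ whose subscripts extend $v$. This set is local, so some link leads out of it in $X$. The target of that link belongs to $X\setminus B_v$ and its subscript extends $v$, so it belongs to $Q_S$. The link is therefore of the third kind. This shows that $v$ has an extension $w\in S$ such that $p_{w0},p_{w1}\in X$.

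Applying the same argument to $p_{w0}$ and $p_{w1}$, we find extensions $u_0$ of $w0$ and $u_1$ of $w1$ in $S$. The words $w$ and $u_0$ are distinct and comparable, while $u_0$ and $u_1$ are incomparable. This contradiction proves Claim 2.

Suppose now that a graph has the property in part 2. By Claim 1, it has a walk that visits atoms of the form $p_w$ infinitely often, and atoms of the form $q_w$ infinitely often. If some atom $q_w$ is visited infinitely often, let $S=\{w\}$. Otherwise the walk visits $q_w$ for infinitely many words $w$. By Ramsey's theorem, these words include an infinite set $S$ whose members are pairwise comparable or pairwise incomparable.

In either case the walk visits both blocks of $\pi_S$ infinitely often, so $\pi_S$ is not infinitely separable. But by Claim 2 there are no knots with respect to $\pi_S$, a contradiction. ∎

## 11 Application: First-Order Splitting

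For a first-order sentence $F$ and a list $\mathbf p$ of distinct predicate symbols, $\mathbf p$-stable models are defined by Ferraris et al. (2011). They can be described by grounding.

Given a first-order interpretation $I$, the infinitary formula $\mathrm{gr}_I(F)$ is obtained from $F$ in three steps. Quantifiers are expanded into conjunctions and disjunctions over the domain, terms are replaced by the names of their values, and equalities are replaced by $\top$ or $\bot$. Let $I^r$ be the set of ground atoms true in $I$, and let $\mathbf p^I$ be the set of all ground atoms with a predicate from $\mathbf p$. Then $I$ is a $\mathbf p$-stable model of $F$ iff $I^r$ is a $\mathbf p^I$-stable model of $\mathrm{gr}_I(F)$ (Harrison and Lifschitz 2016, Proposition 2).

The *skeleton* $F^\circ$ of $F$ is the finite propositional formula obtained by erasing quantifiers and the arguments of predicate symbols, and replacing equalities by $\top$.

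***First-Order Splitting Theorem.*** *Let $F$ be the conjunction of sentences $F_1,\dots,F_n$, and let $\mathbf p_1,\dots,\mathbf p_n$ be a partition of $\mathbf p$ that is separable on $\mathrm{EG}_{\mathbf p}[F^\circ]$. Assume that $\mathrm P(F_j^\circ)$ is disjoint from $\mathbf p_k$ whenever $j\ne k$. Then an interpretation is a $\mathbf p$-stable model of $F$ iff it is a $\mathbf p_k$-stable model of $F_k$ for every $k$.*

The theorem of Ferraris et al. (2009) requires separability on the predicate dependency graph, which includes $\mathrm{DG}_{\mathbf p}[F^\circ]$. By Proposition 2 and the theorem on graphs, that requirement implies ours. Any sentence with the skeleton (2) shows that the converse fails. The new hypothesis can still be checked in polynomial time.

*Proof.* Take an interpretation $I$, and let $\rho$ map every ground atom to its predicate symbol. Substituting names for variables does not change the skeleton. So, by induction on a sentence $G$ (possibly containing names), $\rho$ maps $\mathrm P(\mathrm{gr}_I(G))$ into $\mathrm P(G^\circ)$. By the same induction, $(T,q)\mapsto(\rho(T),\rho(q))$ maps $\mathrm{Pos}(\mathrm{gr}_I(G))$ into $\mathrm{Pos}(G^\circ)$ and $\mathrm{Neg}(\mathrm{gr}_I(G))$ into $\mathrm{Neg}(G^\circ)$.

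By the theorem on graphs and Proposition 1, $F^\circ$ has a level mapping $\lambda$. Then $\lambda\circ\rho$ is a level mapping for $\mathrm{gr}_I(F)$ and the partition $(\mathbf p_k^I)$, so $\mathrm{gr}_I(F)$ has no knots. The formulas $\mathrm{gr}_I(F_k)$ satisfy (5). It remains to apply the generalized splitting theorem to them and to $I^r$. ∎

## 12 Conclusion

We extended the infinitary splitting theorem to arbitrarily many parts, and replaced infinite separability by a strictly weaker condition, the absence of knots. This condition is necessary as well as sufficient if splitting is required for all conjunctions of prunings. For finitely many intensional atoms it is captured by the essential dependency graph, which also gives a stronger first-order theorem. For infinitely many it cannot in general be expressed as infinite separability on a graph.
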